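# Sharp limits on rate-sensitive habituation with many storages driven by one fast readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Animals habituated to frequent stimuli recover sooner than animals habituated to sparse ones. Nicoletti et al. modeled habituation with a receptor, a fast readout and a slow inhibitory storage, and suggested that further storages may be needed to retain its hallmarks in a time-periodic steady state. We determine how much rate-sensitive recovery such additions can supply. We allow any number of stochastic storages that are produced in proportion to a common readout, decay at first order, and inhibit the receptor through an arbitrary monotone function. We compare steady trains whose periods have an integer ratio, with the receptor silent during pauses. Up to any fixed tolerance in the response, recovery after the frequent train leads by at most half the difference of the periods, plus one stimulus duration, plus a noise term that vanishes as the inverse square root of the production rates. Two-storage examples attain the first term for brief stimuli, and the noise term up to a constant factor. In the mean-field limit the bound persists, after a transient, whenever readout lifetime times feedback gain is at most $1/4$. With a larger but bounded product, two storages give an arbitrarily long lead.

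## Introduction

Habituation, the decline of a response under repeated stimulation, is recognized through a list of hallmarks [1, 2]. The hallmark concerning frequency has two parts. Frequent stimuli depress the response more than sparse ones. Yet, once the decrement has reached its asymptote, they are also followed by *faster* recovery [2]. This second part, rate-sensitive recovery, is well documented in *C. elegans* [3]. It is a demanding test for a model, because the more depressed system has to overtake the less depressed one.

The standard explanation, due to Staddon, is a cascade of habituating units with different timescales [4, 5]. Recent biochemical and minimal dynamical models likewise obtain the effect from two units in series [6, 7] (see [8] for a review). These works establish that cascades suffice. We know of no earlier bound on what a single nonlinear, noisy feedback loop can achieve with arbitrarily many memory variables.

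The model of Nicoletti, Bruzzone, Suweis, Dal Maschio and Busiello [9] raises exactly this question. A receptor drives a fast readout, the readout produces storage molecules, and the storage inhibits the receptor. The model gains information on the stimulus while habituating, and it displays five hallmarks, including the first part of frequency sensitivity. Rate-sensitive recovery is not claimed. The authors caution that hallmarks may be lost when habituation is defined in a time-periodic steady state, and propose additional storages as a possible remedy.

In this work, we bound the rate sensitivity that any number of such storages can produce, uniformly over the feedback function. We then construct examples showing that the bound is sharp, and show that a finite readout lifetime can remove the obstruction.

Our main tool is an estimate on finite differences for the multi-species master equation. For one species, negative feedback is known to make relaxation at least as fast as degradation [10], and differentiating the generator is an established method [11]. Deterministic networks can be monotone in cumulative reaction coordinates [12] and contractive in max-minus-min norms [13]. We combine these ideas for a jump process that is in general neither reversible nor order-preserving in the copy numbers.

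## Results

### Archetypal model with many storages

In Ref. [9], the receptor is active with a probability $p_A(h,\mathcal E)$ that increases with the signal $h$ and decreases with the inhibition energy $\mathcal E$ supplied by the storage. Receptor and readout are fast, and successive values of $h$ are independent. The storage therefore sees the averaged readout
$$F_t(s)=\langle U\rangle_P+\big(\langle U\rangle_A-\langle U\rangle_P\big)\int_0^\infty dh\,p_H(h,t)\,p_A(h,\mathcal E(s)),$$
where $\langle U\rangle_A>\langle U\rangle_P$ are the mean readouts of the active and passive receptor.

We take $m$ storage species with copy numbers $s\in\mathbb N^m$, without capacity ceilings, and with rates
$$\Gamma_{s\to s+e_i}=a_iF_t(s),\qquad \Gamma_{s\to s-e_i}=s_i/\tau_i .\tag{1}$$
The yields $a_i>0$ and lifetimes $\tau_i$ are arbitrary, and $\tau=\max_i\tau_i$. We set $F_t=F$ during stimuli and $F_t=F^0$ during pauses. We only require that $0\le F^0\le F$ and that both functions be nonincreasing in every $s_i$. The feedback can be arbitrarily steep and can combine the storages in any monotone way.

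We call the pauses *silent* if $F^0$ is a constant $u_0\ge0$. In Ref. [9] this is the limit of low temperature and vanishing background signal. In that limit, an exponentially distributed stimulus gives $F-u_0\propto e^{-\mathcal E/\langle H\rangle}$.

### The recovery hallmark in the periodic steady state

A train of period $P$ has stimuli on the intervals $[-jP-T_s,-jP]$, $j=0,1,2,\dots$. The system is thus in its periodic steady state when training stops at $t=0$. We compare a sparse train, $P=T$, with a frequent train, $P=T'=T/n>T_s$, where $n\ge2$ is an integer. Primes always refer to the frequent train.

The response at the onset of a test stimulus given at time $t\ge0$ is
$$R(t)=\langle F(S(t))\rangle/F(0)\in[0,1].$$
The frequent train *leads* by more than $L$ if $R'(t)>R(t+L)$.

Let $U(t)=F_t(S(t))$, and let $\bar u$ be its mean over a period of the sparse train. For silent pauses with $\bar u>u_0$, define two times:
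$$\ell=\frac{T-T'}2+T_s,\qquad G=\frac{\bar u}{(\bar u-u_0)^2}\sum_{i=1}^m\frac1{a_i}.\tag{2}$$
When $u_0=0$, $G$ is the sum over species of the mean interval between two births.

**Theorem 1.** *Assume silent pauses and $\bar u>u_0$. For all $t\ge0$ and $\delta>0$,*
$$R'(t)\le R(t+\ell+\delta)+\frac{4mG\,(6\tau+6T+\delta)}{\delta^2}.\tag{3}$$

In particular, any response level reached after the frequent train is reached after the sparse train, within a tolerance $p$, with a delay of at most
$$\ell+\sqrt{48\,mG(\tau+T)/p}+8mG/p .$$
When molecules are abundant, $G\to0$ and only $\ell$ remains. This time is fixed by the protocol and contains no parameter of the system. For periods of 10 s and 60 s, as used in *C. elegans* [3], it is 25 s plus the stimulus duration.

### Sharpness of the bound and the role of noise

Two storages already produce both contributions.

**Theorem 2.** *Fix $T$, $n$ and $T_s$. There are sequences of models with $m=2$ and $F^0=0$ with the following properties.*

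*(a) For any given $0\le L<(T-T')/2-T_s$, one has $G(\tau+T)\to0$ and $R'(\tau)-R(\tau+L)\to1/2$.*

*(b) One has $G\to T$, $\tau\to\infty$ and $R'(\tau)-R\big(\tau+10^{-3}\sqrt{G\tau}\big)\ge1/20$.*

For brief stimuli and negligible noise, the supremum of the lead is therefore exactly $(T-T')/2$. Part (b) shows that molecular noise can create a lead of arbitrarily many periods. At fixed $m$, $G$ and tolerance, however, this lead grows only as $\sqrt\tau$, a vanishing fraction of the storage lifetime.

### The role of the slowest storage

The last stage of recovery obeys a stricter rule, at every noise level. Write $\nabla_i\phi(s)=\phi(s+e_i)-\phi(s)$ and
$$\|\phi\|=\sup_s\ \max_{I\subseteq\{1,\dots,m\}}\Big|\sum_{i\in I}a_i\nabla_i\phi(s)\Big|.$$

**Theorem 3.** *(a) For any $F^0$ and any bounded observable $\phi$, the mean of $\phi$ at time $t\ge0$ after either train differs from its mean in a never-stimulated system by at most $F(0)\,\tau\,\|\phi\|\,e^{-t/\tau}$.*

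*(b) For any $F^0$, every species with $\tau_i=\tau$ satisfies $\langle S_i'(t)\rangle\ge\langle S_i(t)\rangle$ at all times.*

*(c) If pauses are silent and $F$ is strictly decreasing in some species of lifetime $\tau$, then $R'(t)<R(t)$ for all sufficiently large $t$.*

Ref. [9] argues that a slow storage is necessary by examining two alternative architectures. Part (a) proves this throughout the class (1): no collective effect makes the memory decay at a rate below $1/\tau$. Part (c) says that the sparse train is always ahead in the end, which is the opposite of the hallmark.

### The role of the readout timescale

We now give the readout a lifetime $0\le\tau_U<\min_i\tau_i$ and work with the mean-field equations for $x_i=s_i/a_i$:
$$\tau_U\dot u=F_t(x)-u,\qquad \dot x_i=u-x_i/\tau_i .\tag{4}$$
Here $0\le F^0\le F$ are nonincreasing Lipschitz functions, and $R(t)=F(x(t))/F(0)$. The feedback gain $\Lambda$ is the Lipschitz constant of $F$ in the maximum norm, and has the units of a rate.

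**Theorem 4.** *Consider any solutions of (4) that have the period of their train for $t\le0$.*

*(a) Let $\tau_U=0$, and let $F$ and $F^0$ depend only on an additive energy $\sum_iw_ix_i$ with $w_i>0$. Then $R'(t)\le R(t)$ for all $t\ge0$, even if pauses are not silent.*

*(b) Let pauses be silent, $\tau_U>0$ and $\Lambda\tau_U\le1/4$. Then $R'(t)\le R(t+\ell)$ for all $t\ge t_0$, where $t_0=2\ln(\tau/\tau_U)/(\tau_U^{-1}-\tau^{-1})$.*

Beyond the transient $t_0$, a lead longer than $\ell$ thus requires $\tau_U>1/(4\Lambda)$. This condition cannot be dropped, even for the additive, exponential inhibition of Ref. [9].

**Theorem 5.** *Let $T=2T'$ and $0<\tau_U<T/20$. For all sufficiently small $T_s$ and all sufficiently large $\tau$, there is a model (4) with $F^0=0$ and $F\propto e^{-w_1x_1-w_2x_2}$ whose bounded solutions all behave as follows.*

*(a) The habituated response exceeds $0.91$ of the naive one under the sparse train, and is below $0.37$ of it under the frequent train.*

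*(b) For every $0<\epsilon\le0.05$, $R'$ reaches $1-\epsilon$ at least $\tau/5$ earlier than $R$ does.*

*The product $\Lambda\tau_U$ stays bounded as $\tau\to\infty$.*

Bounded solutions include every regime approached by prolonged training from the naive state. Both parts of frequency sensitivity then hold, in particular at the 1% recovery threshold of Ref. [9].

## Discussion

With an instantaneous readout, extra stimuli may weaken each response, but they cannot reduce the mean output per unit time. Every storage integrates this same output. Frequent training therefore cannot leave substantially less of any storage, apart from a timing offset and fluctuations. A readout that outlives the stimulus behaves differently, because a response is committed before its inhibition arrives. A fast storage can then suppress later responses so strongly that the total output falls, which shields a slow storage. This shielding is the mechanism of Staddon's cascade [4, 5], realized here with one receptor and one readout.

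The bounds concern true steady states and integer period ratios. They do not cover comparisons at a fixed number of stimuli [8] when the trains are short relative to $\tau$. Theorem 1 also leaves out species-specific capacity ceilings and storage-dependent activity during pauses. We do not know whether its factor $m$, or the constant $1/4$ in Theorem 4, is optimal.

Within these limits, Eq. (3) can be tested without fitting a feedback function. A steady-state lead above the bound excludes every model of the form (1) with silent pauses and the given $m$, $G$ and $\tau$.

## Methods

**Notation and steady states.** Put $k_i=1/\tau_i$ and $A=\sum_i1/a_i$. The backward generator is
$$\mathcal L_t=F_t\sum_ja_j\nabla_j+\mathcal D,\qquad \mathcal D\phi(s)=-\sum_jk_js_j\nabla_j\phi(s-e_j).$$
The storages are dominated by independent immigration–death processes with birth rates $a_iF(0)$. These empty simultaneously infinitely often, and copies driven by the same noise then merge. Hence the law converges as the start of training recedes, is periodic during training, and has bounded moments.

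**Propagation of finite differences.** The following holds for any switching protocol between $F$ and $F^0$, and any $t\le t_1$.

**Lemma 1.** *(a) For bounded $\phi$, the function $\phi_t(s)=\langle\phi(S(t_1))\mid S(t)=s\rangle$ satisfies $\|\phi_t\|\le e^{-(t_1-t)/\tau}\|\phi\|$.*

*(b) Let $0\le k\le1/\tau$, $\omega(t)=e^{-k(t_1-t)}$ and $\psi_t(s)=\big\langle\int_t^{t_1}\omega(\theta)U(\theta)\,d\theta\mid S(t)=s\big\rangle$. Then, with $C=k+F(0)\sum_ia_i$,*
$$\nabla_i\psi_t\le0,\qquad \zeta_t:=\omega(t)+\sum_ia_i\nabla_i\psi_t\ge e^{-C(t_1-t)} .$$
*In particular, $\|\psi_t\|\le1$.*

*Proof.* Replace $F_t$ by $F_t\mathbf 1\{|s|<M\}$, where $|s|=\sum_is_i$. This is still nonincreasing, and the equations below then close on the finite set $|s|\le M$. Since births are bounded by a Poisson process, the inequalities pass pointwise to the limit $M\to\infty$.

(a) Let $\eta_i=a_i\nabla_i\phi_t$, $\eta_I=\sum_{i\in I}\eta_i$ and $\eta=\sum_i\eta_i$. Let $g_i=-a_i\nabla_iF_t\ge0$. Applying $a_i\nabla_i$ to $-\partial_t\phi_t=\mathcal L_t\phi_t$ gives
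$$-\partial_t\eta_i(s)=\mathcal L_t\eta_i(s)-k_i\eta_i(s)-g_i(s)\,\eta(s+e_i).\tag{5}$$
Sum over $i\in I$, and use $a_jF_t(s)=a_jF_t(s+e_j)+g_j(s)$ for $j\in I$:
$$\begin{aligned}-\partial_t\eta_I(s)={}&\mathcal D\eta_I(s)+\sum_{j\notin I}a_jF_t(s)\nabla_j\eta_I(s)+\sum_{j\in I}a_jF_t(s+e_j)\nabla_j\eta_I(s)\\&+\sum_{j\in I}g_j(s)\big[-\eta_{I^c}(s+e_j)-\eta_I(s)\big]-\sum_{i\in I}k_i\eta_i(s).\end{aligned}$$
Take $(I,s)$ maximizing $|\eta_I(s)|$. Changing the sign of $\phi$ if needed, assume $\eta_I(s)\ge0$. By maximality, the first four terms are nonpositive. Also $\eta_i(s)\ge0$ for each $i\in I$, since otherwise removing $i$ would increase the sum. The last term is therefore at most $-\eta_I(s)/\tau$. The maximum thus decays at rate at least $1/\tau$ in reversed time.

(b) Now let $\eta_i=a_i\nabla_i\psi_t$. Since $-\partial_t\psi_t=\mathcal L_t\psi_t+\omega F_t$, Eq. (5) holds with $\zeta(s+e_i)$ in place of $\eta(s+e_i)$. Hence
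$$\begin{aligned}-\partial_t(-\eta_i)&=(\mathcal L_t-k_i)(-\eta_i)+g_i\,\zeta(s+e_i),\\-\partial_t\zeta&=\Big(\mathcal D-k-F_t\sum_ia_i\Big)\zeta+\sum_ia_iF_t(s+e_i)\,\zeta(s+e_i)+\sum_i(k_i-k)(-\eta_i).\end{aligned}$$
This linear system for $(-\eta_i,\zeta)$ has nonnegative off-diagonal coefficients and terminal data $(0,1)$, so its solution is nonnegative. At a minimum of $\zeta$ we then have $-\partial_t\zeta\ge-C\zeta$, which gives the lower bound. ∎

**Comparison of the two trains.** Since $n$ is an integer, the frequent train contains the sparse one, and $F_t'\ge F_t$. Start both systems in the same state at time $t$. Dynkin's formula for $\psi_\theta(S'(\theta))$, with $\psi$ computed for the sparse train, gives
$$\int_t^{t_1}\omega\,\big(\langle U'\rangle-\langle U\rangle\big)\,d\theta=\int_t^{t_1}\big\langle[(F'_\theta-F_\theta)\,\zeta_\theta](S'(\theta))\big\rangle\,d\theta\ \ge0 .\tag{6}$$
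Taking $k=0$, $t_1=0$, dividing by $|t|$ and letting $t\to-\infty$ yields
$$\bar u'\ge\bar u.\tag{7}$$
For silent pauses, $z/(z-u_0)^2$ decreases for $z>u_0$, so also $G'\le G$.

**Fluctuations of the readout.** Assume silent pauses and consider either train, with period $P$. Let $\bar v=\bar u-u_0$. Let $Z_J=\int_{-JP}^0(U-u_0)\,dt$ be the output evoked by the last $J$ stimuli. It is nonnegative and has mean $\bar vJP$.

**Lemma 2.** $\operatorname{Var}Z_J\le\bar uA\,(2JP+2P+\tau)$.

*Proof.* Consider the martingale obtained by conditioning $Z_J$ on the history up to time $t$. By Lemma 1(b) with $k=0$, a birth or death of species $j$ within $[-JP,0]$ changes it by at most $1/a_j$. By Lemma 1(a), such an event at time $-JP-y$ changes it by at most $e^{-y/\tau}/a_j$. The same estimate and the moment bounds show that it tends to $\langle Z_J\rangle$ in mean square as $t\to-\infty$.

The variance is the expected sum of squared jumps. In each period, species $j$ has on average $a_j\bar uP$ births and as many deaths. Therefore
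$$\operatorname{Var}Z_J\le2\bar uPA\Big(J+\frac1{1-e^{-2P/\tau}}\Big).$$
The claim follows from $1/(1-e^{-z})\le1+1/z$. ∎

For $k\ge1/\tau$, $r=e^{-kP}$ and an integer $d\ge0$, define
$$V_d=\sum_{J\ge1}(1-r)r^{J-1}Z_{J+d}.$$
Dropping the first $d$ terms of $V_0$ shows that $V_0\ge r^dV_d$. Convexity of the variance and $P/(1-r)\le P+\tau$ give
$$\langle V_d\rangle=\bar vP\Big(\frac1{1-r}+d\Big),\qquad \operatorname{Var}V_d\le\bar uA\,(3\tau+4P+2dP).\tag{8}$$
In $V_0$, the output of stimulus $j$ has weight $r^j$. The filtered output $X(k)=\int_{-\infty}^0e^{kt}(U-u_0)\,dt$ therefore obeys
$$e^{-kT_s}V_0\le X(k)\le V_0 .\tag{9}$$

**Poisson representation of the storages.** We use Meyer's time-change theorem [14]. Suppose counting processes have no common jumps, and continuous compensators that tend to infinity. Then, each run on the clock of its own compensator, they are independent unit-rate Poisson processes.

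Fix $t\ge0$ and reveal the lifetime of each molecule at its birth. Births of species $i$ that will survive until $t$ occur at time $\theta\le t$ with intensity $a_ie^{-k_i(t-\theta)}U(\theta)$. The integral of this intensity is bounded, so $(-\infty,t]$ can be mapped to a finite interval. Continue the counting processes beyond $t$ by independent Poisson processes. The theorem then gives, for silent pauses,
$$S_i(t)=\Pi_i\Big(a_i\big[u_0\tau_i+e^{-k_it}X(k_i)\big]\Big),\tag{10}$$
where $\Pi_1,\dots,\Pi_m$ are independent unit-rate Poisson processes. They need not be independent of $X$.

**Proof of Theorem 1.** Fix $k\in\{k_1,\dots,k_m\}$.

For the sparse train, suppose $V_0>e^{k\delta/2}\,\bar vT/(1-e^{-kT})$. Since $1-e^{-kT}\le kT$, $V_0$ then exceeds its mean by at least $\bar v\delta/2$. By Eq. (8) and Chebyshev's inequality, this has probability at most $4G(3\tau+4T)/\delta^2$.

For the frequent train, let $r=e^{-kT'}$ and write $\delta/(2T')=d+f$, with $d$ an integer and $0\le f<1$. Suppose $V_0'<e^{-k\delta/2}\,\bar v'T'/(1-r)$. Using $r^f\le1-f(1-r)$,
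$$V_d'\le r^{-d}V_0'<\frac{r^f\,\bar v'T'}{1-r}\le\bar v'T'\Big(\frac1{1-r}-f\Big)=\langle V_d'\rangle-\frac{\bar v'\delta}2 .$$
This has probability at most $4G'(3\tau+4T'+\delta)/\delta^2$.

Because $P/\sinh(kP/2)$ decreases with $P$,
$$\frac{T'}{1-e^{-kT'}}\ge e^{-k(T-T')/2}\,\frac{T}{1-e^{-kT}} .$$
Outside the two exceptional events, Eqs. (7) and (9) therefore give
$$X'(k)\ge e^{-k(\ell+\delta)}X(k).\tag{11}$$
Since $G'\le G$ and $T'\le T/2$, a union bound shows that (11) holds for all $k_i$ at once, except with probability at most $4mG(6\tau+6T+\delta)/\delta^2$. This is true under any coupling of the two systems.

Apply (10) to the frequent system at time $t$ and to the sparse system at time $t+\ell+\delta$. The two families $(\Pi_i)$ have the same law. We can thus couple the systems by drawing one common family and then drawing each system conditionally on it. When (11) holds for all $k_i$, we get $S_i'(t)\ge S_i(t+\ell+\delta)$ for every $i$. As $F/F(0)$ is nonincreasing and lies in $[0,1]$, Eq. (3) follows. ∎

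**Proof of Theorem 3.** (a) Let $\phi_\theta$ be the backward solution of the never-stimulated system, with terminal time $t$. By Dynkin's formula, the difference of the means is
$$\int_{-\infty}^0\Big\langle\Big[(F_\theta-F^0)\sum_ia_i\nabla_i\phi_\theta\Big](S(\theta))\Big\rangle\,d\theta .$$
Lemma 1(a) bounds the integrand by $F(0)\|\phi\|e^{-(t-\theta)/\tau}$.

(b) We have $\langle S_i(t_1)\rangle=a_i\int_{-\infty}^{t_1}e^{-k_i(t_1-\theta)}\langle U\rangle\,d\theta$. Apply Eq. (6) with $k=1/\tau$.

(c) Strict monotonicity forces $F>u_0$ everywhere. The positive lower bound on $\zeta$ then makes (b) strict at $t=0$. Put $p_i=e^{-k_it}$ and $\mu_i=a_iu_0\tau_i$. Given $S(0)$, the $S_i(t)$ are independent, each the sum of a binomial $(S_i(0),p_i)$ and an independent Poisson variable of mean $\mu_i(1-p_i)$. Since $F$ and the second moments of $S(0)$ are bounded, Taylor expansion in the $p_i$ gives
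$$\langle F(S(t))\rangle=\pi(F)+\sum_ip_i\big(\langle S_i(0)\rangle-\mu_i\big)\,\pi(\nabla_iF)+O(e^{-2t/\tau}).$$
Here $\pi$ averages over independent Poisson variables of means $\mu_i$. Every $\pi(\nabla_iF)$ is nonpositive, and one with $\tau_i=\tau$ is negative. Hence $e^{t/\tau}(R'-R)$ has a negative limit. ∎

# Supplementary Information

## S1. Two-storage examples (Theorem 2)

Let $\chi(t)$ be the indicator of the stimuli, $\rho=T_s/T$, and $N\to\infty$ an integer. Take $\tau_1=\tau\ge\tau_2$, $\lambda=N/\tau$, $a_1=\lambda/\rho$, and
$$F(s)=\mathbf 1\{s_1<N\}+\mathbf 1\{s_1<N/2,\ s_2<a_2x_*e^{-\tau/\tau_2}\}.$$
The parameters $\tau$, $\tau_2$ and $x_*$ are chosen below. Species 1 caps the mean output, and species 2 determines when the response recovers. Write $X=X(1/\tau_2)$.

**Recovery.** The count in Eq. (10) differs from its compensator by a martingale whose variance is the mean compensator. Since $X\le2\tau_2$,
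$$\big\langle(e^{t/\tau_2}S_2(t)/a_2-X)^2\big\rangle\le2\tau_2e^{t/\tau_2}/a_2 .$$
Choose $a_2$ so large that this tends to zero for $t\le\tau+L$, and that $a_1/a_2\to0$. For $t\ge\tau$, $S_1(t)$ is dominated by a binomial $(N,1/e)$, so it is below $N/2$ with probability tending to one. For either train and $t\in\{\tau,\tau+L\}$, it follows that
$$R(t)=\tfrac12+\tfrac12\Pr\big[X+\xi<x_*e^{(t-\tau)/\tau_2}\big]+o(1),\tag{S1}$$
where $\xi\to0$ in probability.

**Training.** The gap $Y=N-S_1\ge0$ rises at rate $\lambda-Y/\tau$ and falls at rate $a_1\chi F$. Let $y_-$ and $y_+$ be the minimum and maximum of $\langle Y\rangle$ over a period. Then $y_+\le y_-+\lambda P$.

Since $F=0$ at $Y=0$ and $F\ge1$ otherwise, $F(1-2Y)\le1-2Y$. Hence
$$\frac{d}{dt}\langle Y^2\rangle\le\lambda(2\langle Y\rangle+1)-\frac2\tau\langle Y^2\rangle+a_1\chi\,(1-2\langle Y\rangle).$$
The period average of $a_1\chi$ is $\nu\lambda$, with $\nu=T/P\in\{1,n\}$. Averaging over a period gives
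$$2y_-^2/N+2(\nu-1)y_-\le2\lambda P+1+\nu .$$
For the sparse and frequent trains respectively,
$$y_+\le\sqrt{N(1+\lambda T)}+\lambda T,\qquad y_+'\le\lambda T+3/2 .\tag{S2}$$

Balancing births and deaths of species 1 gives $\bar u=\rho(1-\bar y/N)$ for either train, where $\bar y$ is the period average of $\langle Y\rangle$. For the sparse train, let $b$ and $b_2$ be the mean fractions of stimulus time with $F=0$ and $F=2$. Then $\bar u=\rho(1-b+b_2)$, and Markov's inequality gives $b_2\le2y_+/N$. Therefore
$$b\le3y_+/N.\tag{S3}$$

**Part (a).** Put $k=1/\tau_2$. As $k\to0$,
$$\frac1k\ln\frac{T\,(1-e^{-kT'})}{T'\,(1-e^{-kT})}\to\frac{T-T'}2>L+T_s .$$
We can thus fix $\tau_2$ and $x_*$ with
$$\frac{\rho T'}{1-e^{-kT'}}<x_*<e^{-k(L+T_s)}\frac{\rho T}{1-e^{-kT}} .$$
Take $\tau=TN^{1/3}$. By (S2), both $\bar u$ and $\bar u'$ tend to $\rho$, and $G\tau\sim\tau^2/N\to0$. By Eq. (8), $V_0\to\rho P/(1-e^{-kP})$ in probability for either train. Eqs. (9) and (S1) give $R'(\tau)\to1$ and $R(\tau+L)\to1/2$.

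**Part (b).** Take $\tau=NT$ and $\tau_2=c\tau$ with $c=10^{-5}$. Then $\lambda=1/T$, and (S2) gives $\bar u\to\rho$ and $G\to T$. Set
$$\Sigma^2=\lambda\tau_2=cN,\qquad a_1x_*=\Sigma^2-\Sigma,\qquad L=\frac{\tau_2}{2\Sigma}=\tfrac12\sqrt{cT\tau}.$$

For the frequent train, write $dY=(\lambda-Y/\tau-a_1U)\,dt+d\mathcal M$, with $\mathcal M$ a martingale. Integrating by parts,
$$a_1X'(k)=\frac\lambda k-Y(0)+\Big(k-\frac1\tau\Big)\int_{-\infty}^0e^{kt}Y\,dt+\int_{-\infty}^0e^{kt}\,d\mathcal M .\tag{S4}$$
By (S2), the two middle terms have bounded mean absolute value. For $k=1/\tau_2$, the last term has predictable variation $\int_{-\infty}^0e^{2t/\tau_2}(\lambda-Y/\tau+a_1U)\,dt$. Apply (S4) with $k=2/\tau_2$, whose martingale term has variance $O(\Sigma^2)$. It shows that this variation, divided by $\Sigma^2$, tends to one in probability.

A sequence of martingales with uniformly vanishing jumps and predictable variation tending to one is asymptotically standard normal [15]. So $(a_1X'-\Sigma^2)/\Sigma$ is asymptotically standard normal. By (S1), $2R'(\tau)-1$ tends to the normal probability of $(-\infty,-1)$, which exceeds $0.158$.

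For the sparse train, each stimulus lies at the most recent end of its period, so $a_1\int_{-\infty}^0e^{t/\tau_2}\chi\,dt\ge\Sigma^2$. Thus $a_1X\ge\Sigma^2-Q$, where
$$Q=a_1\int_{-\infty}^0e^{t/\tau_2}\chi\,\mathbf 1\{Y=0\}\,dt .$$
By (S2) and (S3), $\langle Q\rangle\le\lambda b(\tau_2+T)\le(3\sqrt{2c}+o(1))\Sigma$. Moreover, $a_1x_*e^{L/\tau_2}\le\Sigma^2-\Sigma/2$. Markov's inequality and (S1) give
$$\limsup\,[2R(\tau+L)-1]\le6\sqrt{2c}<0.027 .$$
Hence $R'(\tau)-R(\tau+L)>1/20$ for large $N$. Finally, $L>10^{-3}\sqrt{G\tau}$ for large $N$, and $R$ is nondecreasing because $F^0=0$. ∎

## S2. Additive inhibition (Theorem 4a)

This is an application of the classical comparison principle for completely positive kernels [16]. Let $y=\sum_iw_ix_i=K*u$, with $K(t)=\sum_iw_ie^{-k_it}$ for $t\ge0$, and let $\Delta=y'-y$. We can write $u'-u=f-g\Delta$, where $f=F_t'(y')-F_t(y')\ge0$ and $0\le g(t)\le C$ for some constant $C>0$. Adding $CK*\Delta$ to both sides of $\Delta=K*(f-g\Delta)$ and inverting gives
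$$\Delta=K_C*\big(f+(C-g)\Delta\big),\qquad \hat K_C=\frac{\hat K}{1+C\hat K},$$
where hats denote Laplace transforms.

The function $\hat K(z)=\sum_iw_i/(z+k_i)$ decreases on each real interval free of poles. So $1+C\hat K$ has one simple zero between consecutive poles and one to the left of all of them, and these are all its zeros. The residues of $\hat K_C$ there equal $-1/(C^2\,d\hat K/dz)>0$. Thus $K_C\ge0$, and $\alpha=C\int K_C=C\hat K(0)/(1+C\hat K(0))<1$.

It follows that $\inf\Delta\ge\alpha\min(\inf\Delta,0)$. As $\Delta$ is bounded, $\Delta\ge0$. ∎

## S3. Overdamped readout (Theorem 4b)

We first show that $\bar u'\ge\bar u$, using a change of variables known for overdamped second-order systems [17]. Extend both periodic regimes to all times, and put
$$z(t)=\int_0^t(u-u')\,d\theta,\qquad W=z+2\tau_U\dot z .$$
Then $z$ is an exponentially weighted average of past values of $W$. Integration by parts gives
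$$x_i'(t)-x_i(t)=\int_0^\infty k_ie^{-k_i\theta}z(t-\theta)\,d\theta-z(t).$$

Suppose $\bar u>\bar u'$, so that $W\to\pm\infty$ as $t\to\pm\infty$. Consider a time at which $W$ equals its running maximum. All present and past values of $z$ are then at most $W$, so $x_i'-x_i\le W-z$ and $W-z\ge0$. Using $F_t'\ge F_t$, monotonicity and the Lipschitz bound,
$$\dot W=2\big[F_t(x)-F_t'(x')\big]-\frac{W-z}{2\tau_U}\le\Big(2\Lambda-\frac1{2\tau_U}\Big)(W-z)\le0$$
at almost every such time. The running maximum is locally Lipschitz, so it is constant. This contradiction proves $\bar v'\ge\bar v$.

Returning to the trains that stop at zero, Eq. (4) gives $x_i=u_0\tau_i+K_i*(F_t-u_0)$, with
$$K_i(t)=\frac{\tau_i}{\tau_i-\tau_U}\big(e^{-t/\tau_i}-e^{-t/\tau_U}\big)\,\mathbf 1\{t\ge0\}.\tag{S5}$$
This kernel is decreasing and convex beyond its inflection point $2\ln(\tau_i/\tau_U)/(\tau_U^{-1}-\tau_i^{-1})$. That point increases with $\tau_i$, so it is at most $t_0$. Each stimulus contributes an input of total mass $\bar vP$. For $t\ge t_0$, Jensen's inequality on blocks of $n$ stimuli yields
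$$\begin{aligned}x_i'(t)-u_0\tau_i&\ge\bar v'T'\sum_{j\ge0}\sum_{l=0}^{n-1}K_i(t+T_s+jT+lT')\\&\ge\bar vT\sum_{j\ge0}K_i(t+\ell+jT)\ \ge\ x_i(t+\ell)-u_0\tau_i .\end{aligned}$$
Monotonicity of $F$ completes the proof. ∎

## S4. Rate sensitivity from a delayed readout (Theorem 5)

Take $F=T_s^{-1}e^{-y}$ with $y=w_1x_1+w_2x_2$. Set $\tau_1=\tau$, $\tau_2=T'/10$ and $w_1=T/(10\tau)$. With the kernels (S5), fix $w_2$ by $w_2\sum_{l\ge1}K_2(lT')=5/2$. The gain $\Lambda=(w_1+w_2)/T_s$ is bounded as $\tau\to\infty$.

Let $K=w_1K_1+w_2K_2$ and $\kappa_P=\sum_{l\ge1}K(lP)$. As $\tau\to\infty$, the contribution of the slow storage to $\kappa_P$ tends to $T/(10P)$. For $t\ge T'$ we have $K_2(2t)/K_2(t)=e^{-t/\tau_2}+e^{-t/\tau_U}\le2e^{-10}$. Therefore
$$\kappa_{T'}\to2.7<e,\qquad \lim\kappa_T\in[0.1,\,0.101].$$

**Habituated responses.** Let $q_j\in(0,1]$ be the integral of $F$ over stimulus $j$. For any bounded solution, $y=K*F_t$. Because $K(0)=0$, throughout stimulus $j$ we have
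$$\Big|y-\sum_{l\ge1}K(lP)\,q_{j+l}\Big|\le\gamma,\qquad \gamma=\sum_{l\ge0}\ \sup_{|h|\le T_s}|K(lP+h)-K(lP)| .$$
Here $\gamma=O(T_s)$, uniformly in $\tau\ge T$. The same estimate places the naive response in $[e^{-\gamma},1]$.

Let $q_+$ and $q_-$ be the supremum and infimum of the $q_j$, and let $\Phi(q)=e^{-\kappa_Pq}$. Then $q_+\le e^\gamma\Phi(q_-)$ and $q_-\ge e^{-\gamma}\Phi(q_+)$. Consequently,
$$q_+\le\Phi(\Phi(q_+))+O(\gamma),\qquad q_-\ge\Phi(\Phi(q_-))-O(\gamma).$$
The derivative of $\Phi\circ\Phi$ is $\kappa_Pze^{-z}$ with $z=\kappa_P\Phi(q)$. It is at most $\kappa_P/e$, which stays bounded away from one for large $\tau$. All the $q_j$ therefore lie within $O(\gamma)$ of the fixed point of $\Phi$.

The fixed points are located by
$$e^{-0.101\times0.91}>0.91,\qquad e^{-2.7\times0.36}>0.36,\qquad e^{-2.7\times0.37}<0.37 .$$
For small $T_s$ and large $\tau$, we obtain $q_j>0.91$ and $0.36<q_j'<0.37$, and the same bounds hold after division by the naive response. This proves (a).

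**Recovery.** For $t\ge0$, Eq. (S5) gives $y(t)=Be^{-t/\tau}+O(e^{-t/\tau_2})$, uniformly in large $\tau$. The amplitude $B$ equals $(1+o(1))\,T/(10P)$ times a weighted average of the $q_j$. Thus
$$B\ge0.091-o(1),\qquad 0.072-o(1)\le B'\le0.074+o(1).$$
Recovery to $1-\epsilon$ requires $y\le-\ln(1-\epsilon)<0.052$. Since $y\ge w_1x_1\ge Be^{-t/\tau}-O(1/\tau)$ for either train, this cannot occur before $t=\tau/4$. From then on, $y=Be^{-t/\tau}(1+o(1))$ uniformly in $t$. The recovery times therefore differ by
$$\tau\big[\ln(B/B')+o(1)\big]\ge\tau\big[\ln(91/74)-o(1)\big]>\tau/5,$$
uniformly in $\epsilon\le0.05$. This proves (b). ∎
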